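# Sharp Energy Estimates from ε-Graphs to Continuum Diffusion with Sobolev Connectivity Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Lee, Calder and Hao proved that the Dirichlet energy of an $\varepsilon$-graph with a Lipschitz connectivity density $g$ lies within $\mathcal O(\varepsilon)$ of a local energy. We determine the regularity that this estimate requires, and its leading term. In dimension $d\ge2$ the error is $\mathcal O(\varepsilon)$ whenever $\nabla g$ lies in the Lorentz space $L^{d-1,1}$, which is $L^1$ in the plane. In every rearrangement-invariant space not contained in $L^{d-1,1}$, convergence can fail altogether. For $g\in W^{1,p}$ with $p>d-1$, the first-order error is an explicit boundary integral containing no derivative of $g$. The remainder is $\mathcal O(\varepsilon^{2-1/p})$, and it is $\mathcal O(\varepsilon^{\min\{p,2\}})$ for functions supported away from the boundary. Both exponents are optimal.

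**Key words.** $\varepsilon$-graph, connectivity density, continuum limit, Lorentz space

## 1. Introduction

Diffusion on weighted networks is used to model the spread of pathological proteins in the brain [15]. Yang, Lee, Calder and Hao [20] connect such models to partial differential equations by letting each edge weight depend on the cheapest path between two nodes. The local cost is a connectivity density $g$. Since $g$ is reconstructed from data and may vary rapidly, it matters which norm of $g$ controls the passage to the continuum.

The main theorem of [20] compares the nonlocal energy $I_\varepsilon$ associated with the graph to a local energy $I$. For $u\in C^{1,1}$, and for Lipschitz $g$, sampling density $\rho$ and kernel, it gives
$$|I_\varepsilon[u]-I[u]|\le C\varepsilon\Big(1+\int_\Omega\sup_{\Omega\cap B_{C\varepsilon}(x)}|\nabla g|\;\rho(x)\,dx\Big).\tag{1.1}$$
If $|\nabla g|$ is continuous almost everywhere, the integral tends to a weighted $W^{1,1}$ seminorm as $\varepsilon\to0$. That limit is not uniform in $g$. Thus (1.1) does not decide whether the $W^{1,1}$ norm controls the error, nor whether this norm really contributes at first order.

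We answer both questions. Theorem 3.2 contains (1.1), and for fixed $u$ and $\rho$ it gives
$$|I_\varepsilon[u]-I[u]|\le C\varepsilon+C\begin{cases}\varepsilon\|\nabla g\|_{L^1},&d=2,\\ \varepsilon^2\|\nabla g\|^2_{L^{d-1,1}},&d\ge3,\end{cases}$$
where $C$ depends on $g$ only through its upper and lower bounds. Both $g$ and the kernel may be discontinuous. The theorem also identifies the leading error. Under the hypotheses of [20] it yields $I_\varepsilon=I-\varepsilon J+\mathcal O(\varepsilon^2)$, with a boundary integral $J$ that does not involve $\nabla g$. Theorem 3.5 and Proposition 3.6 show that the space and the exponents are optimal. In particular, in three dimensions neither the $W^{1,1}$ norm nor the $H^1$ norm controls the error.

Quantitative continuum limits of graph energies are well developed for smooth metrics [3, 4, 9]. For smooth data, Vaughn, Berry and Antil [19] convert the boundary layers of kernel integrals into surface integrals. Our term $J$ is of that kind, and the new point is the control of the remainder by first derivatives of $g$. For measurable metrics, Sun, Tang and Zhou [18] prove that an intrinsic version of the Bourgain–Brezis–Mironescu formula [2] holds exactly when the distance and differential structures coincide, a property studied in [13, 17]. Their result is qualitative and gives no rate. The exponent $d-1$ appears in the work of Dong, Li and Xu [8], who construct distances for $W^{1,p}$ metrics with $p>d-1$. To our knowledge, (1.1) is the best previous error estimate for the present model.

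We keep the two-step scheme of [3, 20], from the discrete to the nonlocal energy and then to the local one. The first step uses a known $U$-statistic argument, as in [10]. The second has two new ingredients. A path can gain on a straight segment only by moving sideways, and we bound the gain by an infimal convolution of $g$ on the hyperplanes orthogonal to the segment. On these hyperplanes, Stein's endpoint form of Morrey's inequality [16] applies. (Regularity of infimal convolutions of Sobolev functions is studied in [14].) We then parametrize each chord of the domain by weighted length, which turns the first-order error into an endpoint term. The counterexamples combine dense networks of thin shortcuts, as in [17, 6], with the radial profiles that show the optimality of Stein's embedding [5].

## 2. Weighted Graph Diffusion

### 2.1. ε-Graph with a Rough Connectivity Density

Let $d\ge2$, and let $\Omega\subset\mathbb R^d$ be a bounded connected open set with $C^{1,1}$ boundary and outer normal $\nu$. The kernel $\eta:[0,\infty)\to[0,1]$ is nonincreasing, right-continuous, positive on $[0,1)$ and zero on $[1,\infty)$. The choice $\eta=\mathbf 1_{[0,1)}$ is allowed.

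**Definition 2.1.** For a positive Borel function $g$ on $\Omega$, set
$$d_g(x,y)=\inf_\gamma\int_\gamma g\,dl,\qquad \ell_g(x,y)=\int_{[x,y]}g\,dl.$$
The infimum runs over piecewise $C^1$ paths from $x$ to $y$ in $\Omega$. The quantity $\ell_g$ is defined when the segment $[x,y]$ lies in $\Omega$.

For $g\in C(\overline\Omega)$, $d_g$ is the distance used in [20]. Given independent samples $x_1,\dots,x_n$ with density $\rho$, the graph energy is
$$E_n[u]=\frac1{\sigma_\eta n^2\varepsilon^{d+2}}\sum_{i,j=1}^n\eta\Big(\frac{d_g(x_i,x_j)}\varepsilon\Big)(u(x_i)-u(x_j))^2 .$$
With $V_k$ the volume of the unit ball of $\mathbb R^k$, the normalization is
$$\sigma_\eta=\int_{\mathbb R^d}\eta(|w|)w_1^2\,dw=V_d\int_0^1\eta(t)t^{d+1}dt.\tag{2.1}$$

### 2.2. Preliminaries

Put $m=d-1$. For $p\in[m,\infty]$ let $s=\min\{p,2\}$ and
$$\|f\|_{X_p}=\|f\|_{L^p}\quad(p>m),\qquad \|f\|_{X_m}=\int_0^\infty|\{|f|>t\}|^{1/m}\,dt .$$
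The second expression is a norm on the Lorentz space $L^{d-1,1}$, and it dominates the $L^m$ norm [1]. We use the same definitions on hyperplanes, with $m$-dimensional measure.

For $p<\infty$, and for a family $(f_i)$ indexed by a space with measure $\pi$,
$$\int|\{|f_i|>t\}|\,d\pi(i)\le K|\{|f|>t\}|\ \text{ for all }t>0\quad\Longrightarrow\quad\int\|f_i\|_{X_p}^p\,d\pi(i)\le K\|f\|_{X_p}^p.\tag{2.2}$$
This follows from the layer-cake formula if $p>m$, and from Minkowski's integral inequality if $p=m$. We apply it to the restrictions of $f$ to disjoint sets, to parallel hyperplanes, and to the translates of a ball.

**Assumption 2.2.** The functions $g,\rho,\nabla u$ belong to $W^{1,1}(\Omega)$, and
$$0<\underline g\le g\le\bar g,\qquad\|\rho\|_\infty+\operatorname{Lip}(u)\le M,\qquad G:=|\nabla g|+|\nabla\rho|+|\nabla^2u|\in X_p(\Omega).$$
Path integrals use the precise representative $g(x)=\limsup_{r\to0}|B_r|^{-1}\int_{B_r(x)}g$.

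We write
$$N=\|G\|_{X_p(\Omega)},\quad R=\varepsilon/\underline g,\quad\lambda=1+\bar g/\underline g,\quad\partial\Omega_\varepsilon=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\le R\}.$$
Since $d_g(x,y)\ge\underline g|x-y|$, only pairs with $|x-y|\le R$ carry weight. Except in Section 3.3, constants $C,c$ depend only on $\Omega,\eta,p,\underline g,\bar g,M$.

Let $\operatorname{sd}$ be the signed distance to $\partial\Omega$, positive inside. We fix $r_\Omega>0$ for which the following standard properties of $C^{1,1}$ domains hold. On the collar $\{|\operatorname{sd}|\le r_\Omega\}$, the function $\operatorname{sd}$ is $C^{1,1}$, and the reflection $z\mapsto z-2\operatorname{sd}(z)\nabla\operatorname{sd}(z)$ is a Lipschitz involution. Moreover $|\{0<\operatorname{sd}\le r\}|\le Cr$, and $|\Omega\cap B_r(z)|\ge cr^d$ for $z\in\Omega$ and $r\le r_\Omega$.

Throughout, $0<\varepsilon\le\varepsilon_0:=\min\{1,\underline g r_\Omega/(4\lambda)\}$. By Fubini's theorem, every $f\ge0$ satisfies
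$$\int_\Omega f\le C\int_\Omega\Big(\varepsilon^{-d}\int_{\Omega\cap B_R(x)}f\Big)dx.\tag{2.3}$$

The variation of the data at scale $\varepsilon$ is measured by
$$\Theta(x)=\min\big\{1,\ \varepsilon^{1-d/p}\|G\|_{X_p(\Omega\cap B_{4\lambda R}(x))}\big\}.$$
We have $\|\Theta\|_{L^p(\Omega)}\le C\varepsilon N$, by (2.2) if $p<\infty$ and directly if $p=\infty$. Since $s\le p$,
$$\int_\Omega\Theta^s\,dx\le C(\varepsilon N)^s.\tag{2.4}$$

The following geometric estimate is proved in Appendix A.

**Proposition 2.3.** *Let Assumption 2.2 hold. For $x\in\Omega$ and $\theta\in\mathbb S^{d-1}$ define*
$$e(x,\theta)=\sup\big\{\ell_g(x,x+r\theta)-d_g(x,x+r\theta):\ 0<r\le R,\ [x,x+r\theta]\subset\Omega\big\}.$$
*Then, for every $\theta$,*
$$\int_\Omega e(x,\theta)\,dx\le C\varepsilon\int_\Omega\Theta^s\,dx .$$

For $p\ge2$, the average cost of replacing optimal paths by segments is therefore $\mathcal O(\varepsilon^3)$, even when $\nabla g$ is unbounded.

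## 3. Energy Approach

### 3.1. From the discrete energy to the nonlocal energy

The nonlocal energy is
$$I_\varepsilon[u]=\frac1{\sigma_\eta\varepsilon^{d+2}}\int_\Omega\int_\Omega\eta\Big(\frac{d_g(x,y)}\varepsilon\Big)(u(x)-u(y))^2\rho(x)\rho(y)\,dy\,dx.$$
With failure probability of order $e^{-t}$, the sampling error in [20, Theorem 3.1] is of order $\sqrt{t/(n\varepsilon^d)}$. The Hoeffding decomposition, used as in [10], gives a smaller bound. The proof is in Appendix B.

**Theorem 3.1.** *Let Assumption 2.2 hold, and let $n\ge2$ and $1\le t\le n$. With probability at least $1-Ce^{-t}$,*
$$|E_n[u]-I_\varepsilon[u]|\le C\Big(\sqrt{\frac tn}+\sqrt{\frac t{n^2\varepsilon^d}}+\frac{t^2}{n^2\varepsilon^d}\Big).$$

### 3.2. From the nonlocal energy to the local energy

Define the local energy and the boundary energy by
$$I[u]=\int_\Omega\frac{\rho^2|\nabla u|^2}{g^{d+2}}\,dx,\qquad J[u]=c_\eta\int_{\partial\Omega}\frac{\rho^2}{g^{d+3}}\big(|\nabla u|^2+(\partial_\nu u)^2\big)\,dS,$$
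where boundary values are traces and
$$c_\eta=\frac{V_{d-1}}{(d+1)\sigma_\eta}\int_0^1\eta(t)t^{d+2}\,dt .$$

**Theorem 3.2.** *Let $d-1\le p\le\infty$, let Assumption 2.2 hold, and let $0<\varepsilon\le\varepsilon_0$. Then*
$$\big|I_\varepsilon[u]-I[u]+\varepsilon J[u]\big|\le C\Big(\varepsilon^2+\int_\Omega\Theta^s\,dx+\varepsilon\min\{1,\|G\|_{L^1(\partial\Omega_\varepsilon)}\}\Big).\tag{3.1}$$
*The last term may be omitted if $\nabla u=0$ on $\partial\Omega_\varepsilon$. In particular:*

*(a) $|I_\varepsilon[u]-I[u]|\le C\big(\varepsilon+(\varepsilon N)^s\big)$.*

*(b) $|I_\varepsilon[u]-I[u]+\varepsilon J[u]|\le C(1+N)^2\varepsilon^{2-1/p}$.*

*(c) If $\nabla u=0$ on $\partial\Omega_\varepsilon$, then $|I_\varepsilon[u]-I[u]|\le C\big(\varepsilon^2+(\varepsilon N)^s\big)$.*

The first-order terms cancel by the following one-dimensional computation.

**Lemma 3.3.** *Let $v=(a,b,P):[0,T]\to\mathbb R^3$ be continuous, and let $0<h\le T$. Put*
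$$F=a^{d-1}b^2P^2,\qquad\langle f\rangle(t)=\frac1h\int_t^{t+h}f,\qquad\omega(t)=\operatorname{diam}v([t,t+h]).$$
*Then, with $C$ depending only on $d$ and $\sup|v|$,*
$$\Big|\int_0^{T-h}\langle a\rangle^{d-1}\langle b\rangle^2P(t)P(t+h)\,dt-\int_0^TF+\frac h2\big(F(0)+F(T)\big)\Big|\le C\int_0^{T-h}\omega^2+Ch\big(\omega(0)+\omega(T-h)\big).$$
*The last term may be omitted if $b=0$ on $[0,h]\cup[T-h,T]$.*

*Proof.* Set
$$W=\langle a\rangle^{d-1}\langle b\rangle^2\langle P\rangle,\qquad Z(t)=\int_t^{t+h}\Big(\frac{2(\xi-t)}h-1\Big)P(\xi)\,d\xi .$$
Then $Z'=P(t)+P(t+h)-2\langle P\rangle$, so
$$P(t)P(t+h)=\langle P\rangle^2+\langle P\rangle Z'+\mathcal O(\omega^2).$$
Expand the polynomial $a^{d-1}b^2P^2$ about $\langle v\rangle(t)$ and average over $[t,t+h]$. The linear term vanishes, which gives $\langle F\rangle=W\langle P\rangle+\mathcal O(\omega^2)$. The integrand in the statement is therefore
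$$\langle F\rangle+WZ'+\mathcal O(\omega^2).$$

The weight in $Z$ has mean zero, so $|Z|\le h\omega$. Since $\langle f\rangle'=(f(t+h)-f(t))/h$, we also have $|W'|\le C\omega/h$. Integration by parts yields
$$\Big|\int_0^{T-h}WZ'\Big|\le h|W(0)|\,\omega(0)+h|W(T-h)|\,\omega(T-h)+C\int_0^{T-h}\omega^2 .$$
By Fubini's theorem,
$$\int_0^{T-h}\langle F\rangle=\int_0^TF-\int_0^h\Big(1-\frac th\Big)\big(F(t)+F(T-t)\big)\,dt .$$
The last integral is $\frac h2(F(0)+F(T))+\mathcal O\big(h\omega(0)+h\omega(T-h)\big)$, which proves the estimate. If $b$ vanishes on both end intervals, then so does $F$, and $W(0)=W(T-h)=0$. In that case no endpoint errors occur. ∎

*Proof of Theorem 3.2.* We pass through the segment energy
$$S_\varepsilon[u]=\frac1{\sigma_\eta\varepsilon^{d+2}}\iint_{[x,y]\subset\Omega}\eta\Big(\frac{\ell_g(x,y)}\varepsilon\Big)(u(x)-u(y))^2\rho(x)\rho(y)\,dy\,dx .$$

*Step 1: from paths to segments.* We claim that
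$$0\le I_\varepsilon[u]-S_\varepsilon[u]\le C\varepsilon^2+C\int_\Omega\Theta^s.\tag{3.2}$$
The lower bound holds because $d_g\le\ell_g$.

Consider first $x,y\in\Omega$ with $|x-y|\le R$ and $[x,y]\not\subset\Omega$. The segment lies in the collar, and $\operatorname{sd}$ has a nonpositive interior minimum on it. Taylor's formula at that minimum gives $\operatorname{sd}(x)\le CR^2$. Such pairs thus have measure at most $C\varepsilon^{d+2}$. Since $(u(x)-u(y))^2\le C\varepsilon^2$, they contribute at most $C\varepsilon^2$ to $I_\varepsilon[u]$.

For the remaining pairs, write $y=x+r\theta$ with $r\le R$, and put $h=\ell_g(x,y)$. Then $d_g(x,y)\ge h-e(x,\theta)$ and $dh/dr\ge\underline g$. Extend $\eta$ by $\eta(0)$ to negative arguments. For every $e\ge0$,
$$\int_0^\infty\Big[\eta\Big(\frac{h-e}\varepsilon\Big)-\eta\Big(\frac h\varepsilon\Big)\Big]dh=\eta(0)\,e\le e .$$
In polar coordinates, these pairs therefore contribute at most
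$$C\varepsilon^{-d-2}R^{d+1}\int_{\mathbb S^{d-1}}\int_\Omega e(x,\theta)\,dx\,d\theta$$
to $I_\varepsilon[u]-S_\varepsilon[u]$. Proposition 2.3 now gives (3.2).

*Step 2: decomposition into chords.* For $\theta\in\mathbb S^{d-1}$ and $z\in\theta^\perp$, call each component $L$ of $\Omega\cap(z+\mathbb R\theta)$ a chord. Orient it by $\theta$, and denote its endpoints by $L^\pm$. Write $\int\cdots dL$ for $\int_{\mathbb S^{d-1}}\int_{\theta^\perp}\sum_L\cdots dz\,d\theta$. Then
$$\int\!\!\int_Lf(x,\theta)\,dl\,dL=\int_{\mathbb S^{d-1}}\int_\Omega f\,dx\,d\theta,\tag{3.3}$$
$$\int\big(f(L^-,\theta)+f(L^+,\theta)\big)\,dL=\int_{\mathbb S^{d-1}}\int_{\partial\Omega}f\,|\theta\cdot\nu|\,dS\,d\theta.\tag{3.4}$$
The first identity is Fubini's theorem. The second is the area formula for the projection of $\partial\Omega$ onto $\theta^\perp$, which also shows that almost every line meets $\partial\Omega$ transversally in finitely many points.

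On almost every chord, $g,\rho,\nabla u$ agree almost everywhere with absolutely continuous functions. Their derivatives are bounded by $G$, and their endpoint values are the traces. This follows from (3.3) and (3.4) by approximation in $W^{1,1}$ with functions in $C^\infty(\overline\Omega)$.

Parametrize such a chord by weighted length, so that $x'(t)=\theta/g(x(t))$ for $0\le t\le T_L$. Along it, set
$$a=\frac1g,\qquad b=\frac{\theta\cdot\nabla u}g,\qquad P=\frac\rho g,\qquad\text{so that}\quad F=\frac{\rho^2(\theta\cdot\nabla u)^2}{g^{d+3}} .$$
For $x=x(t)$ and $y=x(t+h)$ we have
$$\ell_g(x,y)=h,\qquad|x-y|=h\langle a\rangle,\qquad u(y)-u(x)=h\langle b\rangle,$$
and $\rho(x)\rho(y)\,dl_x\,dl_y=P(t)P(t+h)\,dt\,dh$. Polar coordinates give the exact formula
$$S_\varepsilon[u]=\frac1{\sigma_\eta\varepsilon^{d+2}}\int_0^\varepsilon\eta\Big(\frac h\varepsilon\Big)h^{d+1}A(h)\,dh,\tag{3.5}$$
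where
$$A(h)=\int\!\!\int_0^{(T_L-h)_+}\langle a\rangle^{d-1}\langle b\rangle^2P(t)P(t+h)\,dt\,dL .$$

*Step 3: the main terms.* For $\xi\in\mathbb R^d$,
$$\int_{\mathbb S^{d-1}}(\theta\cdot\xi)^2d\theta=V_d|\xi|^2,\qquad\int_{\mathbb S^{d-1}}(\theta\cdot\xi)^2|\theta\cdot\nu|\,d\theta=\frac{2V_{d-1}}{d+1}\big(|\xi|^2+(\xi\cdot\nu)^2\big).$$
For the second identity, project each hemisphere onto the unit ball of $\nu^\perp$. The measure $|\theta\cdot\nu|\,d\theta$ becomes Lebesgue measure, and $\int_{|z|<1}z_1^2\,dz=V_{d-1}/(d+1)$.

Since $dt=g\,dl$, identities (3.3) and (3.4) give
$$\begin{aligned}A_0(h)&:=\int\Big[\int_0^{T_L}F\,dt-\frac h2\big(F(0)+F(T_L)\big)\Big]dL\\&=V_dI[u]-\frac{hV_{d-1}}{d+1}\int_{\partial\Omega}\frac{\rho^2}{g^{d+3}}\big(|\nabla u|^2+(\partial_\nu u)^2\big)\,dS .\end{aligned}$$
By (2.1), replacing $A$ with $A_0$ in (3.5) produces exactly $I[u]-\varepsilon J[u]$. It remains to bound $|A(h)-A_0(h)|$ by the right side of (3.1), for $0<h\le\varepsilon$.

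*Step 4: the remainders.* A chord with $T_L<h$ contributes $\mathcal O(h)$ to this difference. Its length is at most $R$, so Rolle's theorem for $\operatorname{sd}$ gives $|\theta\cdot\nu(L^\pm)|\le CR$. By (3.4), these chords have measure at most $CR^2$. Their total contribution is $\mathcal O(\varepsilon^3)$.

On the other chords we apply Lemma 3.3. Extend $G$ by zero outside $\Omega$ and put
$$k_\theta(x)=\min\Big\{1,\int_0^RG(x+r\theta)\,dr\Big\}.$$
Then $\omega(t)\le Ck_\theta(x(t))$. Using $k_\theta^2\le k_\theta^s$ and Hölder's inequality, we obtain
$$\varepsilon^{-d}\int_{B_R(x)}k_\theta^2\le C\min\Big\{1,\ \varepsilon^{s-d}\int_{B_{2R}(x)}G^s\Big\}\le C\Theta(x)^s .$$
By (3.3) and (2.3), the terms $\int\omega^2$ contribute at most $C\int_\Omega\Theta^s$.

For the endpoint terms,
$$\omega(0)+\omega(T_L-h)\le C\min\Big\{1,\int_{L\cap\partial\Omega_\varepsilon}G\,dl\Big\}.$$
The total measure of chords is finite by (3.4). Together with (3.3), this bounds their contribution by $C\varepsilon\min\{1,\|G\|_{L^1(\partial\Omega_\varepsilon)}\}$. These terms are absent if $\nabla u=0$ on $\partial\Omega_\varepsilon$. Combining these bounds with (3.2) proves (3.1).

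Statement (a) follows from (2.4) and $0\le J[u]\le C$. For (b), use also $\|G\|_{L^1(\partial\Omega_\varepsilon)}\le C\varepsilon^{1-1/p}N$ and $2-1/p\le s$. In case (c), $J[u]=0$ and the last term of (3.1) is absent. ∎

Under the hypotheses of [20], $\rho$ is bounded below and
$$\Theta(x)^s\le\Theta(x)\le C\varepsilon\Big(\operatorname{Lip}(\rho)+\|u\|_{C^{1,1}}+\sup_{\Omega\cap B_{4\lambda R}(x)}|\nabla g|\Big).$$
Hence (3.1) recovers (1.1), up to the value of the constant. For $p>1$, statement (b) gives the exact prefactor:
$$\lim_{\varepsilon\to0}\frac{I[u]-I_\varepsilon[u]}\varepsilon=J[u].$$

Theorems 3.1 and 3.2 together give the following estimate on the graph.

**Corollary 3.4.** *Under the hypotheses of Theorem 3.2, let $n\ge2$, $n\varepsilon^d\ge1$ and $1\le t\le n^{1/3}$. With probability at least $1-Ce^{-t}$,*
$$\big|E_n[u]-I[u]+\varepsilon J[u]\big|\le C\Big((1+N)^2\varepsilon^{2-1/p}+\sqrt{t/n}\Big).$$

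Taking $t$ to be a multiple of $\log n$, the error $|E_n[u]-I[u]|$ is $\mathcal O(\varepsilon)$ for $\varepsilon\gtrsim(\log n/n)^{1/d}$. The corresponding condition in [20] is $\varepsilon\gtrsim(\log n/n)^{1/(d+2)}$.

### 3.3. Optimality of the regularity and of the rates

In this subsection $\rho$ is constant, $u\in C^2(\overline\Omega)$ is fixed and nonconstant, and all connectivity densities take values in $[\frac12,1]$. We display $g$ as a superscript and omit $u$. Thus $I^1>0$ is the local energy for $g\equiv1$. Constants may depend on $u$. Note that lowering $g$ can only increase $I^g_\varepsilon$.

**Theorem 3.5.** *Let $d\ge3$. Let $X$ be a rearrangement-invariant Banach function space on $\Omega$ that is not contained in $L^{d-1,1}(\Omega)$, for example $L^p$ with $1\le p\le d-1$.*

*(i) For each sufficiently small $\varepsilon$, there are Lipschitz densities $g_j$ with $\|\nabla g_j\|_X\to0$ and $I_\varepsilon^{g_j}-I^{g_j}\ge I^1$.*

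*(ii) There is a single $g\in W^{1,1}(\Omega)$ with $\|\nabla g\|_X\le1$ such that $I^g_\varepsilon-I^g\ge I^1$ for all sufficiently small $\varepsilon$.*

*(iii) Given a positive function $\psi$ with $\psi(\varepsilon)\to0$ as $\varepsilon\to0$, there is $g\in C(\overline\Omega)\cap W^{1,1}(\Omega)$ with $\|\nabla g\|_X\le1$ and*
$$\limsup_{\varepsilon\to0}\frac{I^g_\varepsilon-I^g}{\psi(\varepsilon)}=\infty .$$

*Proof.* Choose $f\in X$ with $\|f\|_X=1$ and $\|f\|_{X_m}=\infty$, and let $f^*$ be its decreasing rearrangement. Since $\|f\|_{X_m}=\int_0^\infty f^*(t^m)\,dt$, this integral diverges at $0$.

Enumerate the closed segments in $\Omega$ with rational endpoints. Let $\Gamma_j$ be the union of the first $j$, and put $\zeta_j=\operatorname{dist}(\cdot,\Gamma_j)$. There is $A_j$ such that $|\{\zeta_j\le r\}|\le A_jr^m$ for $r\le1$. Choose $r_j\in(0,1]$ with $A_jr_j^m\le2^{-j-1}$, and set
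$$\phi_j(x)=\min\Big\{1,\ 2^{-j-1}\int_{\min\{\zeta_j(x),r_j\}}^{r_j}\min\{K_j,f^*(A_jt^m)\}\,dt\Big\}.$$
By the divergence, we can take $K_j$ so large that $\phi_j=1$ on $\Gamma_j$. The function $\phi_j$ is Lipschitz, and almost everywhere
$$2^{j+1}|\nabla\phi_j|\le f^*(A_j\zeta_j^m)\,\mathbf 1_{\{\zeta_j<r_j\}} .$$
The right side exceeds $t>0$ only where $\zeta_j<r_j$ and $A_j\zeta_j^m<|\{|f|>t\}|$. That set has measure at most $|\{|f|>t\}|$. Rearrangement invariance therefore gives
$$\|\nabla\phi_j\|_X+|\{\phi_j>0\}|\le2^{-j}.\tag{3.6}$$

Let $q$ be a Lipschitz density, let $0<\delta\le\frac12$, and put $q_j=(1-\delta\phi_j)q$. A segment $[x,y]\subset\Omega$ can be approximated by rational segments $[x',y']\subset\Omega$. For each of these and all large $j$,
$$d_{q_j}(x,y)\le|x-x'|+(1-\delta)\ell_q(x',y')+|y'-y| .$$
Thus $\limsup_jd_{q_j}(x,y)\le(1-\delta)\ell_q(x,y)$. Fatou's lemma, the right-continuity of $\eta$, and (3.6) give
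$$\liminf_{j\to\infty}I_\varepsilon^{q_j}\ge S_\varepsilon^{(1-\delta)q},\qquad\lim_{j\to\infty}I^{q_j}=I^q.\tag{3.7}$$
By Theorem 3.2 and (3.2),
$$\lim_{\varepsilon\to0}S_\varepsilon^{(1-\delta)q}=(1-\delta)^{-d-2}I^q.\tag{3.8}$$

(i) Take $q=1$, $\delta=\frac12$ and $g_j=1-\frac12\phi_j$. By (3.8), $S_\varepsilon^{1/2}\ge3I^1$ for small $\varepsilon$. Now apply (3.6) and (3.7), discarding finitely many $j$.

(ii) Let $g=1-\frac12\min\{1,\sum_{j\ge j_0}\phi_j\}$. By (3.6), the sum converges in $W^{1,1}(\Omega)$ and $\|\nabla g\|_X\le1$. Also $I^g\le2I^1$ if $j_0$ is large. For $j\ge j_0$, the precise representative of $g$ lies everywhere below the continuous function $g_j$. Hence $I_\varepsilon^g\ge S_\varepsilon^{1/2}\ge3I^1$ for small $\varepsilon$.

(iii) Put $\delta_k=2^{-k-1}$ and $q^{(0)}=1$. Suppose that the Lipschitz density $q=q^{(k-1)}$ has been constructed. By (3.8) and $I^q\ge I^1$, there is $\varepsilon_k<1/k$ with
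$$k\psi(\varepsilon_k)\le\delta_kI^1,\qquad S_{\varepsilon_k}^{(1-\delta_k)q}>I^q+3\delta_kI^1 .$$
By (3.7), we can choose $j_k$ so that $q^{(k)}=(1-\delta_k\phi_{j_k})q$ satisfies
$$I_{\varepsilon_k}^{q^{(k)}}\ge I^q+3\delta_kI^1,\qquad I^{q^{(k)}}\le I^q+\delta_kI^1 .$$
The functions $q^{(k)}$ decrease uniformly to a continuous $g\ge\frac12$. Their gradients are dominated by $\sum_k\delta_k|\nabla\phi_{j_k}|$, so $g\in W^{1,1}(\Omega)$ and $\|\nabla g\|_X\le1$. Summing the increments gives $I^g\le I^{q^{(k-1)}}+2\delta_kI^1$. Since $g\le q^{(k)}$,
$$I^g_{\varepsilon_k}-I^g\ge\delta_kI^1\ge k\psi(\varepsilon_k).\qquad∎$$

Inclusions between Banach function spaces are continuous, and every such space on $\Omega$ is contained in $L^1$ [1]. Theorems 3.2 and 3.5 therefore give a dichotomy for rearrangement-invariant $X$ in every dimension $d\ge2$. The worst error over $\|\nabla g\|_X\le1$ is $\mathcal O(\varepsilon)$ if $X\subset L^{d-1,1}$, and it stays bounded away from zero otherwise.

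We next show that the exponents in Theorem 3.2(b) and (c) are attained.

**Proposition 3.6.** *Let $d\ge2$ and $d-1\le p\le\infty$. Let $\mathcal G_p$ be the set of Lipschitz densities with $\|\nabla g\|_{X_p}\le1$. There is $c>0$ such that the following hold for all small $\varepsilon$.*

*(i) If $J^1>0$, then $\sup_{g\in\mathcal G_p}|I^g_\varepsilon-I^g+\varepsilon J^g|\ge c\,\varepsilon^{2-1/p}$.*

*(ii) If $u$ has compact support in $\Omega$, then $\sup_{g\in\mathcal G_p}|I^g_\varepsilon-I^g|\ge c\,\varepsilon^{s}$.*

*Proof.* (i) For $\alpha,\kappa\in(0,\frac12)$, take
$$g=1-\beta\Big(1-\frac{\operatorname{sd}}{\kappa\varepsilon}\Big)_+,\qquad\beta=\alpha\varepsilon^{1-1/p}.$$
Then $I_\varepsilon^g\ge I_\varepsilon^1$, $I^g\le I^1+C\kappa\beta\varepsilon$, and $J^g\ge(1+\beta)J^1$. Fix $\kappa$ with $C\kappa\le J^1/2$. The remainders for $g$ and for the constant density $1$ then differ by at least $\beta\varepsilon J^1/2$, so one of them has modulus at least $\beta\varepsilon J^1/4$. Finally,
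$$\|\nabla g\|_{X_p}\le C\beta(\kappa\varepsilon)^{1/p-1}=C\alpha\kappa^{1/p-1},$$
which is at most $1$ for a small fixed $\alpha$.

(ii) For $p\ge2$ take $g=1$. For small $\varepsilon$, Plancherel's theorem gives
$$I^1-I^1_\varepsilon=\frac{\rho^2}{\sigma_\eta\varepsilon^2}\iint\eta(|w|)\Big[(\varepsilon w\cdot\xi)^2-4\sin^2\frac{\varepsilon w\cdot\xi}2\Big]|\hat u(\xi)|^2\,d\xi\,dw .$$
The bracket is nonnegative, and after division by $\varepsilon^4$ it tends to $(w\cdot\xi)^4/12$. Fatou's lemma gives the lower bound $c\varepsilon^2$.

If $p<2$, then $d=2$. Choose coordinates and a disc $U\Subset\Omega$ on which $\partial_1u\ge c_0>0$ and $|\partial_2u|\le c_0$. For $\kappa\in(0,1)$ let
$$\phi=\big(1-\kappa^{-1}\operatorname{dist}(\cdot,[0,\tfrac32]\times\{0\})\big)_+ .$$
For fixed $\alpha>0$ and small $\varepsilon$, the disc $U$ contains $K=\lceil\alpha\varepsilon^{p-2}\rceil$ disjoint discs $B_{3\varepsilon}(z_i)$. Set
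$$g(x)=1-\frac12\sum_{i=1}^K\phi\Big(\frac{x-z_i}\varepsilon\Big).$$
If $|x-z_i|<\varepsilon/20$ and $|y-z_i-(\frac32\varepsilon,0)|<\varepsilon/20$, then
$$|x-y|>\varepsilon,\qquad d_g(x,y)\le\tfrac{17}{20}\varepsilon,\qquad u(y)-u(x)\ge c_0\varepsilon .$$
These pairs have weight zero for the density $1$, so $I_\varepsilon^g-I_\varepsilon^1\ge c_1K\varepsilon^2$ with $c_1$ independent of $\kappa$. On the other hand, $I^g-I^1\le C\kappa K\varepsilon^2$. For a small fixed $\kappa$, the errors for $g$ and for $1$ thus differ by at least $c_1\alpha\varepsilon^p/2$. Finally, $\|\nabla g\|_{L^p}^p=C_\kappa K\varepsilon^{2-p}\le1$ when $\alpha$ and $\varepsilon$ are small. ∎

## 4. Conclusion

Among rearrangement-invariant conditions on $\nabla g$, membership in $L^{d-1,1}$ is exactly what the continuum limit requires. The $W^{1,1}$ norm suffices in the plane. In higher dimensions it does not detect thin channels of low cost, which can change the limiting energy. For $g\in W^{1,p}$ with $p>d-1$, the first-order error comes entirely from the boundary, and the rate of the remainder is sharp.

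As in [20], these estimates concern the energy of a fixed function. Rates for minimizers and for the associated diffusion equations under the same regularity are not addressed here.

## Appendix A. Proof of Proposition 2.3

Set $\tau=\lambda R^2/(4\underline g)$. The first lemma bounds the gain of an arbitrary path over a segment, so no minimizing path is needed.

**Lemma A.1.** *Let $q:\mathbb R^d\to[\underline g,\bar g]$ be continuous, let $\theta\in\mathbb S^{d-1}$, and define*
$$D_\theta(z)=\sup_{w\perp\theta}\Big(q(z)-q(z+w)-\frac{|w|^2}\tau\Big)\in[0,\bar g].$$
*If $y=x+r\theta$ with $0<r\le R$, then every piecewise $C^1$ path $\gamma$ from $x$ to $y$ satisfies*
$$\int_{[x,y]}q\,dl-\int_\gamma q\,dl\le\int_0^rD_\theta(x+t\theta)\,dt .$$

*Proof.* Let $\Lambda$ be the length of $\gamma$. We may assume $\Lambda\le r\bar g/\underline g$, since otherwise the left side is negative. A point $z=x+t\theta+w$ of $\gamma$, with $w\perp\theta$, satisfies
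$$\Lambda\ge|z-x|+|z-y|\ge\sqrt{r^2+4|w|^2}.$$
Since $\Lambda+r\le\lambda r$, it follows that $|w|\le\beta$, where $\beta^2=\lambda r(\Lambda-r)/4$.

Define the continuous function
$$\mu(t)=\min\{q(x+t\theta+w):\ w\perp\theta,\ |w|\le\beta\}\ge\underline g .$$
Parametrize $\gamma$ by arclength, and put $\xi=(\gamma-x)\cdot\theta$. Because $\xi'\le1$,
$$\int_\gamma(q-\underline g)\,dl\ge\int_0^\Lambda\big(\mu(\xi)-\underline g\big)\xi'\,dl=\int_0^r(\mu(t)-\underline g)\,dt .$$
Moreover $\underline g(\Lambda-r)=4\underline g\beta^2/(\lambda r)\ge r\beta^2/\tau$. Hence
$$\int_\gamma q\,dl\ge\int_0^r\Big(\mu(t)+\frac{\beta^2}\tau\Big)dt\ge\int_0^r(q-D_\theta)(x+t\theta)\,dt.\qquad∎$$

The next lemma estimates $D_\theta$ on a single hyperplane.

**Lemma A.2.** *Let $m\le p<\infty$, let $v:\mathbb R^m\to[\underline g,\bar g]$ be Lipschitz, and put*
$$D(z)=\sup_{w\in\mathbb R^m}\Big(v(z)-v(z+w)-\frac{|w|^2}\tau\Big).$$
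*If $E\subset\mathbb R^m$ is measurable and $E'$ is its open $\sqrt{\tau\bar g}$-neighborhood, then*
$$\int_ED^{p/2}\le C\tau^{p/2}\|\nabla v\|^p_{X_p(E')}.$$

*Proof.* We use the Morrey–Stein inequality: for a ball $B\subset\mathbb R^m$ of radius $r$,
$$\operatorname{osc}_Bv\le Cr^{1-m/p}\|\nabla v\|_{X_p(B)}.\tag{A.1}$$
To recall its proof, $v(z)$ differs from the mean of $v$ on $B$ by at most $C\int_B|\nabla v(w)||z-w|^{1-m}dw$ [11, Lemma 7.16]. For $p>m$, apply Hölder's inequality. For $p=m$, apply the layer-cake formula and the bound $\int_A|z-w|^{1-m}dw\le C|A|^{1/m}$.

For $z\in E$ with $D(z)>0$, choose $w$ attaining the supremum and define $r(z)>|w|$ by
$$r(z)^2=|w|^2+\tau D(z)=\tau\big(v(z)-v(z+w)\big)\le\tau\bar g .$$
The ball $B_z=B_{r(z)}(z)$ lies in $E'$, and
$$D(z)\le r(z)^2/\tau\le\operatorname{osc}_{B_z}v .$$
By (A.1),
$$r(z)^{m+p}\le C\tau^p\|\nabla v\|^p_{X_p(B_z)}.$$

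Vitali's covering lemma provides countably many disjoint balls $B_i$ from this family, with radii $r_i$, such that each $B_z$ meets some $B_i$ with $r(z)\le2r_i$. For that index, $z\in3B_i$ and $D(z)\le4r_i^2/\tau$. Therefore
$$\int_ED^{p/2}\le C\tau^{-p/2}\sum_ir_i^{m+p}\le C\tau^{p/2}\sum_i\|\nabla v\|^p_{X_p(B_i)} .$$
Inequality (2.2) completes the proof. ∎

*Proof of Proposition 2.3.* We may assume $p<\infty$. Indeed, the exponents $d+1$ and $\infty$ both have $s=2$, and the function $\Theta$ for the former is at most a constant times that for the latter.

Extend $g$ to the outer collar by reflection, and by the constant $\underline g$ beyond it. Call the extension $\tilde g$. It is $W^{1,1}$ on $\{\operatorname{sd}>-r_\Omega\}$. Let $g_k(z)$ be the average of $\tilde g$ over $B_{1/k}(z)$, where $1/k\le\lambda R/3$. Each $g_k$ is Lipschitz on $\mathbb R^d$, with values in $[\underline g,\bar g]$.

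For $x\in\Omega$ and $r\le r_\Omega$, the reflection maps $B_r(x)\setminus\overline\Omega$ into $\Omega\cap B_{3r}(x)$. Since it is bi-Lipschitz, Minkowski's inequality gives
$$\|\nabla g_k\|_{X_p(B_{\lambda R}(x))}\le\|\nabla\tilde g\|_{X_p(B_{4\lambda R/3}(x))}\le C\|\nabla g\|_{X_p(\Omega\cap B_{4\lambda R}(x))}.\tag{A.2}$$

Fix $\theta$, and let $D^k_\theta$ be the function of Lemma A.1 for $q=g_k$. Apply Lemma A.2 on each hyperplane $H\perp\theta$, with $E=H\cap B_R(x)$. Since $R+\sqrt{\tau\bar g}\le\lambda R$, we have $E'\subset H\cap B_{\lambda R}(x)$. Integrating over $H$ and using (2.2), (A.2) and $D^k_\theta\le\bar g$, we find
$$\varepsilon^{-d}\int_{B_R(x)}(D^k_\theta)^{p/2}\le C\Theta(x)^p .$$
If $p\le2$, then $D_\theta^k\le C(D_\theta^k)^{p/2}$. If $p>2$, we use Hölder's inequality. In both cases
$$\varepsilon^{-d}\int_{B_R(x)}D^k_\theta\le C\Theta(x)^s .$$
Let $e_k$ be the function $e$ associated with $g_k$. Lemma A.1 gives $e_k(x,\theta)\le\int_0^R(\mathbf 1_\Omega D_\theta^k)(x+t\theta)\,dt$. By (2.3),
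$$\int_\Omega e_k(x,\theta)\,dx\le R\int_\Omega D_\theta^k\le C\varepsilon\int_\Omega\Theta^s.\tag{A.3}$$

It remains to let $k\to\infty$. By the choice of representative, $\limsup_kg_k\le g$ at every point of $\Omega$. The reverse Fatou lemma along each path gives $\limsup_kd_{g_k}\le d_g$. Also $g_k\to g$ almost everywhere. Hence, for almost every $x$, we have $\ell_{g_k}\to\ell_g$ on all segments $[x,x+r\theta]\subset\Omega$. Thus $e(x,\theta)\le\liminf_ke_k(x,\theta)$ for almost every $x$, and Fatou's lemma applied to (A.3) proves the proposition. ∎

## Appendix B. Proof of Theorem 3.1

We use the inequality of Giné, Latała and Zinn [12, Theorem 3.3], in the undecoupled form that follows from [7]. Integral norms are taken with respect to $\rho\,dx$.

**Lemma B.1.** *Let $H$ be a bounded symmetric kernel with $\int H(x,y)\rho(y)\,dy=0$ for all $x$. Let $\|H\|_{\rm op}$ be the norm of the associated integral operator on $L^2$. There is a universal constant $K$ such that, for $t>0$, with probability at least $1-Ke^{-t}$,*
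$$\Big|\sum_{i\ne j}H(x_i,x_j)\Big|\le K\Big(n\|H\|_2\,t^{1/2}+n\|H\|_{\rm op}\,t+\sqrt n\sup_x\|H(x,\cdot)\|_2\,t^{3/2}+\|H\|_\infty t^2\Big).$$

*Proof of Theorem 3.1.* Define
$$f(x,y)=\frac{\eta(d_g(x,y)/\varepsilon)\,(u(x)-u(y))^2}{\sigma_\eta\varepsilon^{d+2}},\qquad f_1(x)=\int_\Omega f(x,y)\rho(y)\,dy .$$
Then $0\le f\le C\varepsilon^{-d}\mathbf 1_{\{|x-y|\le R\}}$, so $f_1\le C$ and $I_\varepsilon[u]\le C$. With $H(x,y)=f(x,y)-f_1(x)-f_1(y)+I_\varepsilon[u]$,
$$\frac n{n-1}E_n[u]-I_\varepsilon[u]=\frac2n\sum_i\big(f_1(x_i)-I_\varepsilon[u]\big)+\frac1{n(n-1)}\sum_{i\ne j}H(x_i,x_j).$$
By Hoeffding's inequality, the first term has modulus at most $C\sqrt{t/n}$ with probability at least $1-2e^{-t}$.

The kernel $H$ satisfies the hypotheses of Lemma B.1, and
$$\|H\|_\infty\le C\varepsilon^{-d},\qquad\|H\|_2\le\sup_x\|H(x,\cdot)\|_2\le C\varepsilon^{-d/2}.$$
Schur's test gives $\|H\|_{\rm op}\le\sup_x\|H(x,\cdot)\|_1\le C$. With probability at least $1-Ke^{-t}$, the second term therefore has modulus at most
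$$C\Big(\sqrt{\frac t{n^2\varepsilon^d}}+\frac tn+\frac{t^{3/2}}{n^{3/2}\varepsilon^{d/2}}+\frac{t^2}{n^2\varepsilon^d}\Big).$$
The third summand is the geometric mean of the second and fourth, and $t/n\le\sqrt{t/n}$. Removing the factor $n/(n-1)$ adds at most $I_\varepsilon[u]/n\le C\sqrt{t/n}$, which proves the theorem. ∎
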